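# A short proof of the adaptive risk bound in nonparametric heteroscedastic regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Brua's adaptive kernel estimator of a regression function at a point. The noise is Gaussian, its scale lies between two known positive constants, and the smoothness lies in a known compact subinterval of $]1;2[$. We derive the upper bound for the absolute error risk from one deterministic inequality and one Gaussian tail estimate, without changing the estimator or its threshold. The proof also shows that the limiting normalized risk tends to zero with the weak Hölder constant. Hence the lower bound stated in the first version of Brua's paper is false. The rate is nevertheless optimal when the smoothness interval is not a single point and the scale satisfies a Lipschitz condition.

*MSC:* primary 62G08; secondary 62G05, 62G20

*Keywords:* Adaptive estimation; Heteroscedastic regression; Kernel estimator; Lepski's method; Minimax

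## 1 Introduction

Pointwise estimation of a function of unknown smoothness has been studied since the work of Lepski [7]. He showed that adaptation costs a logarithmic factor, and he selected the bandwidth by comparing estimators with one another. The method was developed for kernel estimators in [8] and [9], and its calibration is treated in [11] and [12]. Weak Hölder classes were introduced in [5] for homoscedastic regression with known smoothness, and were used in [4] for heteroscedastic models.

We work with the observations

$$y_k=S(x_k)+g(x_k,S)\,\xi_k,\qquad x_k=k/n,\quad 1\le k\le n, \tag{1}$$

where the $\xi_k$ are independent $\mathcal N(0,1)$ variables. Both $S$ and the scale $g$ are unknown, and $g$ lies between two known positive constants. The target is $S(z_0)$ for a fixed $z_0\in\,]0;1[$. The main result of Brua [3, Theorem 3.1] states that an estimator of Lepski's type attains the rate $(n/\ln n)^{\beta/(2\beta+1)}$ over weak Hölder classes, with an explicit constant, uniformly for $\beta$ in a known compact subinterval of $]1;2[$. All our references to [3] are to its first HAL version. We make no claim about later versions.

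We give a short proof of this theorem in a stronger form. The difficulty in such proofs is the event that the selected bandwidth is too small. In [3], and also in the concise analysis of [11, Propositions 3.8 and 4.3], this event is split according to the selected index. Each piece is covered by the failures of the tests at the next index, so that all pairs of bandwidths must be controlled. We use only the tests of one deterministic reference estimator. If the selected bandwidth is too small, one of these tests has failed, and the largest test statistic also bounds the distance from the selected estimator to the reference one. The result is inequality (7) below, whose remainder is a single sum of truncated Gaussian variables. We never estimate the law of the selected index or of a maximum, and we need no auxiliary lemma.

The other ingredients are known. The bound for a bandwidth that is too large is Lepski's [7]. Choosing the reference bandwidth by its bias comes from [8, 9], and comparison with the reference estimator is used in [11, 12]. Lepski's rule is treated deterministically in [10], and pathwise inequalities with a remainder appear in [6] for a different rule. Our contribution is the arrangement (7) and its consequences for the problem of [3].

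Section 2 fixes the assumptions and the risk. Section 3 contains the entire proof of the upper bound. Section 4 shows that the lower bound of [3] fails as stated, and proves a replacement under additional conditions. Appendix A is used only in Section 4.

## 2 Statement of the problem

Let $[\beta_*;\beta^*]\subset\,]1;2[$ be known, and let $\|\cdot\|$ be the supremum norm on $[0;1]$. For $\beta\in[\beta_*;\beta^*]$ and $\delta\in\,]0;1[$, the weak Hölder class $\mathcal U_\delta(\beta)$ consists of the functions $S\in C^1([0;1])$ whose derivative is Hölder continuous of order $\beta-1$ and which satisfy

$$\|S'\|\le\delta^{-1},\qquad \left|\int_{-1}^1\big(S(z_0+hu)-S(z_0)\big)\,du\right|\le\delta h^\beta \tag{2}$$

for every $h\ge0$ for which the integral is defined. This is the class written $\mathcal U_{z_0,\delta,n}$ in [3].

We assume throughout that, for known constants $g_*$ and $g^*$,

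$$0<g_*\le g(x,S)\le g^*<\infty\qquad\text{for all }x\text{ and }S. \tag{3}$$

In [3], $g$ is also assumed Fréchet differentiable in $S$. We do not need this.

For $n\ge3$ put

$$r=\frac n{\ln n},\qquad \gamma(\beta)=\frac{\beta}{2\beta+1},\qquad N(\beta)=r^{\gamma(\beta)},\qquad h(\beta)=r^{-1/(2\beta+1)},$$

and $\Delta=\gamma(\beta^*)-\gamma(\beta_*)$. Then

$$h(\beta)^\beta=1/N(\beta),\qquad N(\beta)^2=r\,h(\beta)\le n. \tag{4}$$

The risk of an estimator $\tilde S$ of $S(z_0)$ is

$$\mathcal R_{\delta,n}(\tilde S)=\sup_{\beta\in[\beta_*;\beta^*]}\ \sup_{S\in\mathcal U_\delta(\beta)}\frac{N(\beta)}{g(z_0,S)}\,\mathbb E_S|\tilde S-S(z_0)|.$$

## 3 Upper bound

We first recall the estimator of [3]. Let $J$ be the integer part of $\ln n$, and set

$$\beta_j=\beta_*+j\,\frac{\beta^*-\beta_*}{\ln n},\qquad h_j=h(\beta_j),\qquad N_j=N(\beta_j),\qquad 0\le j\le J+1.$$

The index $J+1$ is used only in the proof. Since $0<\gamma'\le1/9$ on $[1;\infty[$, we have

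$$N_j\le N_{j+1}\le e^{1/9}N_j\le2N_j. \tag{5}$$

For $j\le J$, let $S_j^*$ be the average of the $y_k$ over the $q_j$ design points in the window $W_j=[z_0-h_j;z_0+h_j]$. Put $\lambda=2+2\sqrt2\,g^*\sqrt\Delta$. Call an index $l\le J$ *admissible* if

$$N_j\,|S_l^*-S_j^*|\le\lambda\qquad\text{for all }j<l.$$

The index $0$ is admissible. The estimator is $\hat S_n=S^*_{\hat l}$, where $\hat l$ is the largest admissible index.

**Theorem 3.1** *Under (3), for every $\delta\in\,]0;1[$,*

$$\limsup_{n\to\infty}\mathcal R_{\delta,n}(\hat S_n)\le\frac{1+2\lambda}{g_*}\,\delta^{1/(2\beta^*+1)}.$$

*In particular, $\displaystyle\lim_{\delta\to0}\limsup_{n\to\infty}\mathcal R_{\delta,n}(\hat S_n)=0$.*

This contains [3, Theorem 3.1], which bounds the same double limit by $\lambda e^{\beta^*-\beta_*}/g_*$.

PROOF: Put $\varepsilon=\delta^{1/(2\beta^*+1)}$. Take $n$ so large that $W_J\subset\,]0;1[$, $nh_0\ge2$, $\sqrt{\ln n}\ge g^*$ and $\sqrt n\ge8/(\delta\varepsilon)$. These conditions involve neither $\beta$ nor $S$. They give

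$$q_j\ge2nh_j-1\ge\tfrac32nh_j\ge N_j^2\ln n. \tag{6}$$

Fix $\beta$ and $S\in\mathcal U_\delta(\beta)$. Define the target accuracy, the reference index and its test statistics by

$$\tau=\frac{\varepsilon}{N(\beta)},\qquad m=\max\{j\le J:\ N_j\tau\le1\},\qquad D_j=N_j(S_m^*-S_j^*),\quad j<m.$$

The index $m$ is deterministic, and it exists because $N_0\le N(\beta)$.

*The deterministic inequality.* For every sample,

$$|\hat S_n-S_m^*|\le2\lambda\tau+\frac1{N_0}\sum_{j<m}|D_j|\,\mathbb I_{\{|D_j|>\lambda\}}. \tag{7}$$

This is trivial if $\hat l=m$. If $\hat l>m$, the left side is at most $\lambda/N_m\le2\lambda/N_{m+1}<2\lambda\tau$, because $\hat l$ is admissible and $m$ is maximal. If $\hat l<m$, the left side equals $|D_{\hat l}|/N_{\hat l}\le\max_{j<m}|D_j|/N_0$. In that case $m$ is not admissible, so this maximum exceeds $\lambda$ and is a term of the sum.

*The bias.* Let $j\le m$. The function $f=(S-S(z_0))\,\mathbb I_{W_j}$ has variation at most $2h_j/\delta$ inside $W_j$, and two jumps of size at most $h_j/\delta$. A Riemann sum of step $1/n$ differs from the integral by at most $1/n$ times the total variation. So (2) and (6) give

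$$|\mathbb E_SS_j^*-S(z_0)|=\frac1{q_j}\Big|\sum_{k=1}^nf(x_k)\Big|\le\frac{n\delta h_j^{1+\beta}+4h_j/\delta}{q_j}\le\frac23\,\delta h_j^\beta+\frac{8}{3n\delta}.$$

By (4), the inequality $N_j\tau\le1$ means $h_j\le h(\beta)/\varepsilon^2$. As $\delta\le\varepsilon^{2\beta+1}$, we get $\delta h_j^\beta\le\tau$. Also $8/(n\delta)\le\varepsilon/\sqrt n\le\tau$. Hence

$$|\mathbb E_SS_j^*-S(z_0)|\le\tau,\qquad j\le m. \tag{8}$$

*The Gaussian tail.* Let $j<m$. By (8), $|\mathbb E_SD_j|\le2N_j\tau\le2$. Since $W_j\subset W_m$, the squared coefficients of the $y_k$ in $S_m^*-S_j^*$ sum to $1/q_j-1/q_m$. By (6), the Gaussian variable $D_j$ therefore has variance at most $(g^*)^2/\ln n\le1$. Thus $\mathbb E_SD_j^2\le5$ and

$$\mathbb P_S(|D_j|>\lambda)\le2\exp\Big(-\frac{(\lambda-2)^2\ln n}{2(g^*)^2}\Big)=2n^{-4\Delta}.$$

By the Cauchy–Schwarz inequality, each term of the sum in (7) has expectation at most $\sqrt{10}\,n^{-2\Delta}$.

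*Conclusion.* By (6) and (8),

$$\mathbb E_S|S_m^*-S(z_0)|\le\tau+\frac{g^*}{N_m\sqrt{\ln n}}.$$

Moreover $N(\beta)\le N_{m+1}\le2N_m$. The first of these inequalities follows from the maximality of $m$ if $m<J$, and from $\beta_{J+1}\ge\beta^*$ if $m=J$. Adding the expectation of (7), and using $m\le\ln n$ and $N(\beta)/N_0\le n^\Delta$, we obtain

$$N(\beta)\,\mathbb E_S|\hat S_n-S(z_0)|\le(1+2\lambda)\,\varepsilon+\frac{2g^*}{\sqrt{\ln n}}+\frac{\sqrt{10}\,\ln n}{n^{\Delta}}.$$

If $\Delta=0$, all windows coincide and all $D_j$ vanish, so the last term may be omitted. The bound does not depend on $\beta$ or $S$. Divide by $g(z_0,S)\ge g_*$, take the suprema and let $n\to\infty$. $\square$

## 4 Lower bound

Theorem 4.1 of [3] asserts that $\liminf_n\inf_{\tilde S}\mathcal R_{\delta,n}(\tilde S)\ge\mathbb E|\xi_1|/\sqrt2$ for every $\delta\in\,]0;1[$. By Theorem 3.1 above, this is false for all sufficiently small $\delta$, for every scale satisfying (3). The gap is in [3, Lemma A.2], which checks the integral condition in (2) for one value of $h$, whereas the class requires it for all $h$.

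The hypotheses of [3] do not guarantee any positive lower bound, because the variances alone may reveal much of $S(z_0)$. Lemma A.2 below gives an example. We therefore assume that, for some constant $C$,

$$\big(g(x,S)-g(x,0)\big)^2\le C\Big(S(x)^2+\int_0^1S(t)^2\,dt\Big)\qquad\text{for all }x\text{ and }S. \tag{9}$$

This holds when $g$ does not depend on $S$. Under (3), it also holds for the scales $g^2(x,S)=G(x,S(x))+\int_0^1V(S(t))\,dt$ of [4], where $V$ and the functions $G(x,\cdot)$ are uniformly Lipschitz. The proof below is the classical two-point argument (see [7] and [2]).

**Theorem 4.1** *Assume (3), (9) and $\beta_*<\beta^*$. There is a constant $c>0$ such that, for every $\delta\in\,]0;1[$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde S}\mathcal R_{\delta,n}(\tilde S)\ge c\,\delta,$$

*where $\tilde S$ ranges over all estimators.*

PROOF: Put

$$C_1=\frac{2+10C}{g_*^2},\qquad \kappa=\frac\delta2\min\Big(1,\sqrt{\Delta/C_1}\Big),\qquad a=\frac\kappa{N_0}.$$

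For large $n$, Lemma A.1 provides $S_1\in\mathcal U_\delta(\beta_*)$ with $S_1(z_0)=a$ and Kullback divergence

$$K:=K(\mathbb P_{S_1},\mathbb P_0)\le C_1\kappa^2\ln n\le\frac\Delta4\ln n. \tag{10}$$

Suppose that $\mathcal R_{\delta,n}(\tilde S)\le\kappa/(4g^*)$. Since $0\in\mathcal U_\delta(\beta^*)$, we have

$$\mathbb E_{S_1}|\tilde S-a|\le a/4,\qquad \mathbb E_0|\tilde S|\le a\,r^{-\Delta}/4.$$

By Markov's inequality, the event $\{\tilde S\ge a/2\}$ has probability $p_1\ge1/2$ under $\mathbb P_{S_1}$ and $p_0\le r^{-\Delta}$ under $\mathbb P_0$. Jensen's inequality on this event and on its complement gives

$$K\ge p_1\ln\frac{p_1}{p_0}+(1-p_1)\ln\frac{1-p_1}{1-p_0}\ge p_1\ln\frac1{p_0}-\ln2\ge\frac\Delta2\ln r-\ln2.$$

This contradicts (10) once $n$ exceeds a bound independent of $\tilde S$. The theorem follows with $c\,\delta=\kappa/(4g^*)$. $\square$

Under the assumptions of Theorem 4.1, the two theorems show that $\hat S_n$ attains the minimax order of the risk $\mathcal R_{\delta,n}$ for each fixed $\delta$.

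## A Appendix

**Lemma A.1** *Assume (3) and (9). Let $0<\kappa\le\delta/2$, $nh_0\ge1$ and $\varphi(u)=\max(1-u^2,0)^2$. Then the function*

$$S_1(x)=\frac{\kappa}{N_0}\,\varphi\Big(\frac{x-z_0}{h_0}\Big)$$

*belongs to $\mathcal U_\delta(\beta_*)$, and $K(\mathbb P_{S_1},\mathbb P_0)\le(2+10C)\,g_*^{-2}\kappa^2\ln n$.*

PROOF: Recall that $1/N_0=h_0^{\beta_*}$. The derivative $\varphi'$ is Lipschitz and bounded by $2$ in absolute value. So $S_1'$ is Lipschitz and $\|S_1'\|\le2\kappa h_0^{\beta_*-1}\le1$. Next, $0\le1-\varphi(u)\le\min(1,2u^2)\le2|u|^{\beta_*}$, whence

$$|S_1(z_0+t)-S_1(z_0)|\le\delta|t|^{\beta_*}.$$

As $\int_{-1}^1|u|^{\beta_*}du\le1$, condition (2) holds for all $h$.

For $s,t\ge g_*$, the inequality $\ln v\le v-1$ gives

$$K\big(\mathcal N(\mu,s^2),\mathcal N(0,t^2)\big)=\frac{\mu^2}{2t^2}+\frac12\Big(\frac{s^2}{t^2}-1+\ln\frac{t^2}{s^2}\Big)\le\frac{\mu^2}{2t^2}+\frac12\Big(\frac st-\frac ts\Big)^2\le\frac{\mu^2+4(s-t)^2}{2g_*^2}.$$

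The window $W_0$ contains at most $2nh_0+1\le3nh_0$ design points, and $nh_0=N_0^2\ln n$. Hence

$$\sum_kS_1(x_k)^2\le3\kappa^2\ln n,\qquad n\int_0^1S_1(t)^2\,dt\le2\kappa^2\ln n.$$

Summing the divergences of the $n$ observations and using (9), we get

$$K(\mathbb P_{S_1},\mathbb P_0)\le\frac{3+20C}{2g_*^2}\,\kappa^2\ln n.\qquad\square$$

**Lemma A.2** *Let $g^2(x,S)=2+\cos(2\pi x-S(z_0))$. Then $g$ satisfies (3) and is Fréchet differentiable in $S$, uniformly in $x$ and with bounded derivative. For this scale, $\inf_{\tilde S}\mathcal R_{\delta,n}(\tilde S)\to0$ as $n\to\infty$, for every $\delta\in\,]0;1[$.*

PROOF: Write $\theta=S(z_0)$. The scale is a smooth periodic function of $(x,\theta)$ with values in $[1;\sqrt3]$, which proves the first assertion. Now fix $\delta$. All bounds below are uniform in $\beta$ and in $S\in\mathcal U_\delta(\beta)$.

We estimate the variances by squared differences, as in [1]. Set

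$$Z=\frac1n\sum_{k=2}^n(y_k-y_{k-1})^2e^{2\pi ix_k}.$$

Since $\mathbb E_S(y_k-y_{k-1})^2=2g^2(x_k,S)+O(1/n)$, we have

$$\mathbb E_SZ=2\int_0^1g^2(x,S)\,e^{2\pi ix}\,dx+O(1/n)=e^{i\theta}+O(1/n).$$

The summands have bounded variances, and nonadjacent ones are independent. Therefore $\mathbb E_S|Z-e^{i\theta}|^2=O(1/n)$.

Among the real arguments of $Z$ (taken to be $2\pi\mathbb Z$ if $Z=0$), let $\tilde S$ be the nearest to $S_0^*$ and $\theta'$ the nearest to $\theta$. Ties go to the smaller value. Put $d=|\theta'-\theta|\le\pi$ and $w=|S_0^*-\theta|$.

The distance $|Z-e^{i\theta}|$ is at least $\sin d$ if $d\le\pi/2$, and at least $1$ otherwise. So $d\le\pi|Z-e^{i\theta}|$ and $\mathbb E_Sd^2=O(1/n)$. By (6) and (8), $\mathbb E_Sw^2=O(N_0^{-2})=O(n^{-1/2})$.

If $\tilde S\ne\theta'$, then

$$2\pi\le|\tilde S-\theta'|\le2|\theta'-S_0^*|\le2(d+w),$$

and so $|\tilde S-\theta'|\le(d+w)^2$. In all cases $|\tilde S-\theta|\le d+(d+w)^2$, which gives $\mathbb E_S|\tilde S-\theta|=O(n^{-1/2})$. Since $N(\beta^*)=o(\sqrt n)$, the risk of $\tilde S$ tends to zero. $\square$
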